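# 2+p-SAT: Recurrent Melting of the Backbone at Extensive Ground State Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backbone of a Boolean formula consists of the variables that take the same value in all assignments violating the fewest clauses. Its relative size was proposed as the order parameter of the UNSAT phase of random K-SAT and 2+p-SAT. We show that it obeys no law of large numbers, and not even a positive lower bound with high probability. Fix any finite mixture of clause lengths at least 2, at a density where the ground state energy is extensive, and add random clauses one at a time. During any number of additions that diverges with the system size, however slowly, the backbone fraction falls to $o(1)$ with probability tending to one. In the same interval it also exceeds a positive constant, which tends to 1 at large density. For a single formula, the backbone fraction is therefore below any given $\varepsilon>0$ with probability bounded away from zero. The hypothesis holds at every density above the threshold for K-SAT with $K\ge2$, and for 2+p-SAT with $p\le 2/5$.

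---

A formula in conjunctive normal form is a list of clauses, each the OR of a few literals on $N$ Boolean variables. Its ground states are the assignments that violate the fewest clauses. Monasson, Zecchina, Kirkpatrick, Selman and Troyansky [1] described the UNSAT phase of random formulae by a number $f(K,\alpha)$, the fraction of variables on which all ground states agree at $\alpha$ clauses per variable. In their replica analysis this number is zero below the threshold and positive above it. Using mixtures of 2- and 3-clauses, they related the manner of its onset to the cost of search.

A rigorous form of this picture would be a law of large numbers for the backbone fraction. A weaker form, which is how the prediction is often read (see the introduction of [2]), is that the fraction is bounded away from zero with high probability. We show that both fail wherever the ground state energy is extensive.

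The backbone is not monotone under the addition of clauses, and rigorous work has mostly replaced it by a monotone relative, the spine [2,3]. For satisfiable 2-SAT formulae in the critical window, Ravelomanana [4] has found the limit law of the backbone on the scale $N^{2/3}$. Singer, Gent and Smaill [5] observed numerically that backbones of satisfiable formulae can be fragile under the removal of clauses.

Above the threshold, the cavity method predicts many competing states [6]. The K-SAT ground state energy is now known to be given by the Mézard–Parisi formula [7], and disorder chaos has been proved at large density [8]. These theorems concern energies up to errors that grow with $N$, whereas the backbone can be altered by a single clause.

Section I states the results. Section II proves two facts about the replica symmetric (RS) equations, and Section III applies them to finite formulae.

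## I. Mixtures of Clause Lengths: Overview of Results

Fix a finite set of lengths $k\ge2$, with maximum $K$, and densities $\alpha_k>0$ with sum $\alpha$. A random $k$-clause has $k$ distinct uniform variables with uniform signs. The formula $F$ consists of independent random clauses. The number of length $k$ is $\lfloor\alpha_kN\rfloor$ in the *fixed ensemble*, and Poisson with mean $\alpha_kN$ in the *Poisson ensemble*. The 2+p-SAT model is the case $\alpha_2=(1-p)\alpha$, $\alpha_3=p\alpha$.

Let $E(F)$ be the least number of violated clauses, $B(F)$ the set of literals false in every ground state, and $f(F)=|B(F)|/N$. Put

$$e_0=\liminf_{N\to\infty}\frac{\mathbb E\,E(F)}N,\qquad \xi(a)=\sum_k\alpha_ka^k,\qquad f_0=2\,\xi^{-1}(e_0).$$

The value $e_0$ is the same in both ensembles. Let $F_0=F$. Obtain $F_{j+1}$ from $F_j$ by adding an independent random clause, of length $k$ with probability $\alpha_k/\alpha$.

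**Theorem 1.** *Suppose $e_0>0$. In either ensemble, for every $\varepsilon>0$ and every sequence $J_N\to\infty$,*

$$\mathbb P\Big(\min_{0\le j\le J_N}f(F_j)<\varepsilon\Big)\to1,\qquad 
\mathbb P\Big(\max_{0\le j\le J_N}f(F_j)>f_0-\varepsilon\Big)\to1. \tag{1}$$

**Corollary 2.** *Suppose $e_0>0$. In either ensemble, for every $\varepsilon>0$,*

$$\liminf_{N\to\infty}\mathbb P\big(f(F)<\varepsilon\big)>0,\qquad \liminf_{N\to\infty}\mathbb P\big(f(F)>f_0-\varepsilon\big)>0 .$$

The first limit in (1) is the main result. The second is elementary.

For K-SAT with $K\ge3$, one has $e_0>0$ at every density above the satisfiability threshold [7, Theorem 1.1]. We check in Section II B that $e_0>0$ whenever $\alpha_2>1$. This covers every density above the threshold of 2+p-SAT for $p\le2/5$, since that threshold is $1/(1-p)$ [9]. For $2/5<p<1$ the hypothesis holds at least when $\alpha>\min\{1/(1-p),\alpha_c(3)/p\}$, where $\alpha_c(3)$ is the 3-SAT threshold.

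We also check that $f_0\to1$ as $\alpha\to\infty$ with fixed proportions. At large density, a slowly growing number of clauses thus takes the formula through both an almost empty backbone and an almost full one.

The proof is by contradiction. Suppose the backbone has a positive floor, and consider a formula close to that floor. A small switch can tie its ground states with those of any bounded perturbation by random unit clauses. No such perturbation can then release much of the backbone. On the other hand, the energy is strictly above its RS value. This forces the perturbations to produce many different states, and almost every literal is released in some of them.

Several tools are borrowed. The interpolation bound is due to Franz and Leone and to Panchenko and Talagrand [10]; see [11] for a zero temperature form. Perturbing an RS solution inside such a bound follows Toninelli [12]. Pinning comes from [13], and its use to produce Bethe states from [14]. Invariance under small perturbations is the principle of stochastic stability [15].

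## II. Statistical Mechanics Analysis of the Model

Set $c(a)=\xi'(a)/2$ and $\Theta(a)=a\xi'(a)-\xi(a)=\sum_k(k-1)\alpha_ka^k$. We use the Poisson ensemble until Section III F.

We shall need Mecke's formula for Poisson processes, and the following combination of Russo's formula and the Poincaré inequality [16]. Take finitely many independent signs, each positive with probability $b$, and let $a(b)$ be the probability of an increasing event. Then

$$a'(b)=\mathbb E\,\#\{\text{pivotal signs}\}\ \ge\ \frac{a(b)(1-a(b))}{b(1-b)}. \tag{2}$$

### A. The energy-cost function on a tree

The *random tree of depth $j$* is grown from a root variable. Each variable at depth less than $j$ has below it, for each sign and each $k$, a Poisson$(k\alpha_k/2)$ number of $k$-clauses containing it with that sign. The other $k-1$ literals of such a clause are on new variables, one level deeper. The literals at depth $j$ are the *leaves*.

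Give each leaf a cost in $[0,1]$, charged when the leaf is true, and charge 1 for each violated clause. The optimum is found recursively. Each clause sends upwards the least cost of its lower literals. A literal $x$ then receives the cost

$$z=\min\{1,(W-W')_+\}, \tag{3}$$

where $W$ and $W'$ are the sums of the messages from the clauses below containing $\bar x$ and $x$ respectively. For a root literal $x$, this is the increase of the optimum when the unit clause $x$ is added. It is 1-Lipschitz and monotone in each leaf cost, in a direction fixed by the position of the leaf.

A tree of depth 1 is a *star*, and its *value* is its optimum $\min(W,W')$. The value of a lone clause is the least cost of its literals.

Let the leaf costs be independent with law $\rho$, and write $g(u)=\rho((u,1])$ for $0\le u<1$. The messages of each sign in a star form a Poisson process whose intensity $\nu$ satisfies $\nu((u,1])=c(g(u))$. The RS energy is

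$$\Phi(g)=\mathbb E\min(W,W')-\int_0^1\Theta(g(u))\,du,\qquad e_{RS}=\max_g\Phi(g)\ge0 .$$

The maximum exists because $\Phi$ is weakly continuous in $\rho$. Write $D=W-W'$.

**Lemma 3.** *Every maximizer satisfies $g(u)=\mathbb P(D>u)$ on $[0,1)$.*

*Proof.* Let $\hat g(u)=\mathbb P(D>u)$, and define $g_\tau$ by $c(g_\tau)=(1-\tau)c(g)+\tau c(\hat g)$. An extra message $z$ raises the mean value of the star by $\int_0^z\hat g$. Also $d\Theta/dc=2a$. The derivative of $\Phi(g_\tau)$ at $\tau=0$ is therefore $2\int(c(\hat g)-c(g))(\hat g-g)$, which is positive unless $\hat g=g$. ∎

This is the self-consistency equation for the effective fields in [1], with no restriction on their resolution.

### B. The variational bound

A *survey* is a probability law on $[0,1]$. Give the leaves independent, identically distributed random surveys, and let $\mathbb E'$ average over independent costs drawn from them. For $y>0$ put $[X]_y=-y^{-1}\log\mathbb E'e^{-yX}$. Let $V$ be the value of a random star, and $V_k$ that of a lone $k$-clause.

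**Lemma 4** [10]. $\ e_0\ge\mathbb E[V]_y-\sum_k(k-1)\alpha_k\,\mathbb E[V_k]_y$.

*Proof.* We recall the argument in order to cover mixtures. Allowing repeated variables in a clause changes the mean energy by $O(1)$.

Let $(\epsilon_i)$ be a Poisson process of intensity $e^{y\epsilon}d\epsilon$. We minimize, over assignments and indices $i$, the sum of $\epsilon_i$ and the clause penalties. A real literal has penalty 1 if false and 0 if true. An auxiliary literal has its own survey, from which a penalty is drawn independently for each $i$. A clause has the least penalty of its literals.

At time $\tau\in[0,1]$ take, for each $k$, Poisson numbers of three kinds of $k$-clauses:

- all literals real, with mean $\tau\alpha_kN$;
- all literals auxiliary, with mean $\tau(k-1)\alpha_kN$;
- exactly one literal real, with mean $(1-\tau)k\alpha_kN$.

A new clause raises the minimum by the least amount by which one of its literals would raise it alone. Let $A(u)$ and $G(u)$ be the conditional probabilities that this amount exceeds $u$, for a new real and a new auxiliary literal. The mean minimum has $\tau$-derivative

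$$N\,\mathbb E\int_0^1\big[\xi(A)-\xi(G)-(A-G)\xi'(G)\big]\,du\ge0 .$$

Adding independent copies of $X$ to the $\epsilon_i$ translates the process in law by $[X]_y$. Comparing $\tau=0$ with $\tau=1$ gives the claim. ∎

Point mass surveys give $e_0\ge e_{RS}$. For constant $g=a$, one finds $\Phi=\alpha_2(\alpha_2-1)a^2+O(a^3)$ as $a\to0$, so $e_0>0$ if $\alpha_2>1$. For $g=1/2$, one finds $\Phi=\xi(1/2)-O(\sqrt\alpha)$. A random assignment shows $e_0\le\xi(1/2)$, so $f_0\to1$ as $\alpha\to\infty$.

### C. The replica symmetric energy is too low

**Proposition 5.** *If $e_0>0$, then $e_0>e_{RS}$.*

*Proof.* We may assume $e_{RS}>0$. Take a maximizer $g$, which is then nonzero. The variable $D$ is unbounded, so by Lemma 3 we have $g>0$ on $[0,1)$, and $\rho$ and $\nu$ have atoms at 1.

*Step 1: an instability.* Put $\varphi=c'(g)g$ on $[0,1)$ and $\varphi=0$ elsewhere. We claim that

$$I:=\int_0^1\varphi(u)\Big\{\mathbb E\big[\varphi(u-D)+\varphi(D-u)\big]-g(u)\Big\}\,du>0. \tag{4}$$

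Let $u$ not be an atom of $D$. Since $ac'(a)\ge c(a)$, the expectation in (4) is at least

$$\int\nu(dz)\,\mathbb P(D+z>u>D-z).$$

View $D$ as a sum of steps with independent fair signs. By Mecke's formula, this integral is the mean number of positive steps whose reversal takes $D$ from above $u$ to below $u$. That is half the mean number of signs pivotal for $\{D>u\}$.

Given the step sizes, this event has some probability $a\le1/2$. By (2), half the conditional mean number of pivotal signs is at least $2a(1-a)\ge a$. The last inequality is strict when there are exactly two steps, both of size 1, since then $a=1/4$. The mean of $a$ is $g(u)$, which proves (4).

*Step 2: splitting the costs.* Let $\kappa$ be a finite measure on pairs $0\le z<z'\le1$ whose marginals are bounded by a multiple of $\rho$. For small $\tau$, choose the surveys as follows. With measure $4\tau\kappa(dz,dz')$ the survey is uniform on $\{z,z'\}$. Otherwise it is a point mass, distributed so that the mean survey is $\rho$.

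Two independent draws from one survey exceed $u$ and $u'$ respectively with probability $q_\tau=q_0-\tau r$, where

$$q_0(u,u')=g(u\vee u'),\qquad r(u,u')=\kappa\{z\le u\wedge u',\ z'>u\vee u'\}.$$

Let $V,\tilde V$ be the values of one star under two such draws, and put

$$\Psi(\tau)=\mathbb E\,V\tilde V-\iint\Theta(q_\tau).$$

We have $[X]_y=\mathbb E'X-\frac y2\operatorname{Var}'X+O(y^2\|X\|_\infty^3)$, and the law of a single draw does not depend on $\tau$. Lemma 4 therefore gives

$$e_0\ge e_{RS}+\tfrac y2\big(\Psi(\tau)-\Psi(0)\big)+O(y^2).$$

It suffices to make $\Psi(\tau)>\Psi(0)$.

For each sign, the pairs of messages form a Poisson process. Its intensity differs from that at $\tau=0$ by a signed measure with total variation $O(\tau)$, zero marginals, and joint tail

$$c(q_\tau)-c(q_0)=-\tau R+O(\tau^2),\qquad R=c'(q_0)\,r .$$

Extend $R$ by zero outside $[0,1)^2$. Expand $\mathbb E V\tilde V$ in this signed measure. The term of order $n$ is $1/n!$ times the integral, over $n$ extra pairs of messages, of the expectation with these pairs inserted. Because the marginals vanish, any summand that omits one of the $2n$ inserted coordinates integrates to zero.

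One extra message $z$ on the side of $W'$ adds $\int 1\{0\le u<z,\ u<D\}\,du$ to $V$. The first order term, counting both sides, is therefore $2\iint(c(q_\tau)-c(q_0))q_0$. Together with the change in $-\iint\Theta$, it gives

$$\iint\int_{q_0}^{q_\tau}(q_0-a)\,\xi''(a)\,da=-\tau^2\iint Rr+O(\tau^3).$$

Now insert $z_1$ on the side of $W'$, and a second message $z_2$. The part of $V$ involving both is

$$\int1\{0\le u<z_1,\ 0\le u-D<z_2\}\,du\quad\text{or}\quad-\int1\{0\le u<z_1,\ 0\le D-u<z_2\}\,du,$$

according as $z_2$ is on the opposite side or the same side. Multiply by the corresponding part of $\tilde V$ and integrate. The two choices of side for $z_1$ cancel the factor $1/2!$. We obtain $\Psi(\tau)-\Psi(0)=\tau^2\mathcal Q(\kappa)+O(\tau^3)$, where

$$\mathcal Q(\kappa)=\mathbb E\iint R(u,u')\big[R(u-D,u'-D)+R(D-u,D-u')\big]-\iint Rr .$$

*Step 3: the choice of $\kappa$.* The support of $D$ is a closed subgroup of $\mathbb R$ containing 1.

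Suppose it is $n^{-1}\mathbb Z$. Then $\rho$ charges each of $0,1/n,\dots,1$. Give the pair $(i/n,(i+1)/n)$ mass $g(i/n)$, for $0\le i<n$. When $u$ and $u'$ lie in the same cell $[i/n,(i+1)/n)$, we have $r=g(u)$ and $R=\varphi(u)$. Otherwise both vanish. Hence $\mathcal Q=I/n>0$.

Suppose it is $\mathbb R$. First let $\kappa$ be the image of $g(z)\,dz$ on $[0,1-\omega]$ under $z\mapsto(z,z+\omega)$. As $\omega\to0$, we have

$$r(u,u+\omega x)/\omega\to g(u)(1-|x|)_+,\qquad R(u,u+\omega x)/\omega\to\varphi(u)(1-|x|)_+,$$

boundedly and almost everywhere. Hence $\mathcal Q/\omega^3\to2I/3>0$.

Fix $\omega$ with $\mathcal Q>0$, and partition $[0,1]$ into much shorter intervals. Each has positive $\rho$-measure. Replace each endpoint of a pair by a draw from $\rho$ conditioned on its interval. This gives an admissible $\kappa$, and changes $r$ by a uniformly small amount. ∎

### D. Propagation of uncertain costs

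Now give the leaves independent, identically distributed intervals $[z^-,z^+]\subset[0,1]$. Let $[z_j^-,z_j^+]$ be the range of the cost of a root literal in the random tree of depth $j$, as the leaf costs vary in their intervals.

**Lemma 6.** *For all $w,\varepsilon>0$ there is $d$ with the following property. Whenever $\mathbb E(z^+-z^-)\ge w$, some $j\in\{1,\dots,d\}$ has $\mathbb P(z_j^->1/2)\le\varepsilon$.*

*Proof.* Write $g_j^\pm(u)=\mathbb P(z_j^\pm>u)$. The two endpoints obey (3), with $W^+-W'^-$ and $W^--W'^+$ in place of $W-W'$.

Since $\mathbb E(z^+-z^--w/2)_+\ge w/2$, some level $a$ has $\mathbb P(z^-\le a,\ z^+\ge a+w/2)\ge w/2$. Consider a star with exactly $\lceil2/w\rceil$ clauses of each sign and all leaves of this kind. Its root has range $[0,1]$. Such stars have probability bounded below, so $g_1^+\ge\lambda_1g_1^-$ on $[0,1)$ for some $\lambda_1>1$ depending only on $w$ and the $\alpha_k$.

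Suppose that $g_j^+\ge\lambda g_j^-$ with $\lambda\ge\lambda_1$, and that $g_j^-(1/2)>\varepsilon$. We show that the ratio improves by a fixed amount.

Let $\nu^-$ be the intensity on $(0,1]$ with tail $c(g_j^-)$. Let $D^*$ be a Poisson sum with positive steps of intensity $\lambda\nu^-$ and negative steps of intensity $\nu^-$. Since $c(g_j^+)\ge\lambda c(g_j^-)$, stochastic domination gives

$$g_{j+1}^+(u)\ge\mathbb P(D^*>u),\qquad g_{j+1}^-(u)\le\mathbb P(D^*<-u).$$

Given the step sizes, the signs are positive with probability $b=\lambda/(1+\lambda)$. The two events on the right then have probabilities $a_+=a(b)$ and $a_-=a(1-b)$, in the notation of (2). Here $a_+\ge a_-$ and $a_++a_-\le1$, so that $a_-(1-a_-)\le a_+(1-a_+)$. Unless both probabilities vanish, integrating (2) from $1-b$ to $b$ gives

$$\lambda^2\le\frac{a_+(1-a_-)}{a_-(1-a_+)}\le\frac{a_+^2}{a_-^2}.$$

Thus $a_+\ge\lambda a_-$ always.

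Suppose there are exactly three steps, all larger than $1/2$. Then $\{D^*>u\}$ contains the pattern $+++$, and otherwise only patterns with two plus signs. The latter contribute zero to $a_+-\lambda a_-$, so

$$a_+-\lambda a_-=b^3(1-\lambda^{-2})\ge(1-\lambda_1^{-2})/8 .$$

This configuration has probability at least $e^{-2c(1)}c(\varepsilon)^3/6$. Hence $g^+_{j+1}\ge\lambda g^-_{j+1}+\chi\ge(\lambda+\chi)g^-_{j+1}$ for a fixed $\chi>0$.

But $\lambda\le1/\varepsilon$ as long as $g_j^-(1/2)>\varepsilon$. That can therefore last only a bounded number of levels. ∎

## III. Melting of the Backbone

We write $o_P(1)$ for a quantity tending to zero in probability as $N\to\infty$.

### A. Attaching small formulae

A *gadget* $\gamma$ is a finite formula whose clause–variable incidence graph is a forest. Its variables are divided into *inner variables* and *leaves*, and each leaf occurs once. It has $|\gamma|$ clauses, and is *legal* if all their lengths belong to the model.

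To form $F+\gamma$, place the inner variables on random isolated variables of $F$, with random signs, and place the leaves on independent uniform literals. Coincidences among $o(\sqrt N)$ such choices have probability $o(1)$ and will be ignored. In their absence the inner variables behave as new variables.

A *copy* of $\gamma$ in $F$ is a placement whose clauses are present in $F$ and whose inner variables occur in no other clause.

**Lemma 7.** *For a fixed legal gadget $\gamma$, the pair $(F+\gamma,\text{ its placement})$ is within $o(1)$ in total variation of $(F,\text{ a uniform copy of }\gamma\text{ in }F)$.*

*Proof.* By Mecke's formula, for every function $\psi$,

$$\mathbb E\sum_{\text{copies}}\psi(F,\text{copy})=A_N\,\mathbb E\sum_{\text{placements}}\psi(F+\gamma,\text{placement}),$$

where $A_N$ does not depend on $\psi$. The two sums run over occurrences of fixed forests. Disjoint occurrences are asymptotically independent, and overlapping pairs are of lower order. By the second moment method, each number of terms divided by its mean tends to 1 in $L^1$. The claim follows. ∎

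Neighbourhoods in $F$ converge in law to the random tree. Attaching independent random trees and lone clauses is therefore equivalent, up to $o(1)$, to marking the neighbourhoods of uniform literals, and uniform clauses, in one random formula. We call this the *sampling description*.

### B. A floor for the backbone

Suppose that the first limit in (1) fails. Pass to a subsequence along which it fails by a fixed amount and $(f(F_j))_{j\ge0}$ converges in law to a sequence $(\phi_j)$. We remain on this subsequence through Section III E.

By Lemma 7 the limit is stationary. Thus $\phi_*=\inf_j\phi_j$ is almost surely unchanged by a shift. Our assumption gives $\varepsilon_0>0$ with $\mathbb P(\phi_*>\varepsilon_0)>0$.

**Lemma 8.** *There is a function $m\le f$ of the formula such that:*

*(i) $m(F+\gamma)=m(F)+o_P(1)$ for every fixed legal gadget $\gamma$;*

*(ii) for every $\eta>0$, the event $\mathcal E_\eta(F)=\{m(F)>\varepsilon_0,\ f(F)<m(F)+\eta\}$ has probability bounded away from zero for large $N$.*

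*Proof.* Let $J\to\infty$ so slowly that $(f(F_j))_{j\le3J}$ and $(\phi_j)_{j\le3J}$ can be coupled with maximal difference $o_P(1)$. Put

$$X=\min_{j\le J}f(F_j),\qquad m(F)=\mathbb E[X\mid F].$$

By stationarity, the minima over $[0,J]$, $[1,J+1]$ and $[2J,3J]$ all equal $\phi_*+o_P(1)$. Exchange the first $J$ added clauses with the next $J$, as in the proof of the Hewitt–Savage law. This preserves the third minimum, and replaces $X$ by a copy that is conditionally independent given $F$. Hence $X=m(F)+o_P(1)$. The same holds starting from $F_1$, so $m(F_1)=m(F)+o_P(1)$.

For some $j$, the event $\{\phi_*>\varepsilon_0,\ \phi_j<\phi_*+\eta\}$ has positive probability. By stationarity we may take $j=0$. This proves (ii).

By Lemma 7, all but $o_P(N)$ of the clauses of $F$ change $m$ by only $o(1)$ when deleted singly. A connected gadget has order $N$ copies, and each clause lies in boundedly many of them. So with high probability a uniform copy of $\gamma$ avoids the exceptional clauses. Using Lemma 7 again, deleting one clause of $\gamma$ changes $m(F+\gamma)$ by $o_P(1)$. Induction on $|\gamma|$ proves (i). ∎

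Let $v_1,v_2,\dots$ be independent uniform literals, called *probes*. For a set $S$ of indices, $v_S$ denotes the unit clauses $v_i$, $i\in S$.

**Lemma 9.** *There is $T=T(N)\to\infty$, with $T=o(\sqrt N)$, such that for every $\eta>0$ the following holds on $\mathcal E_\eta(F)$, outside an event of probability $o(1)$:*

$$|B(F)\setminus B(F+v_S)|\le2\eta N\qquad\text{for all }S\subset\{1,\dots,T\}. \tag{5}$$

*Proof.* We first show that, on $\{m(F)>\varepsilon_0\}$,

$$f(F+\gamma)\ge m(F)-o_P(1) \tag{6}$$

for every fixed gadget with clause lengths between 1 and $K$. For legal gadgets this follows from Lemma 8. We use induction on the number of clauses of illegal length.

Write $F+\gamma=G+C$, where $C$ is such a clause. Let $C'$ be $C$ padded to length $K$ with new leaves. By induction, (6) holds for $G$ and for $G+C'$.

If some literal of $C$ lies outside $B(G)$, then every ground state of $G+C$ is one of $G$. Thus $B(G+C)\supset B(G)$.

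Otherwise, condition on $G$ and $C$. Provided $f(G)\ge2\varepsilon_0/3$, the padding also lies in $B(G)$ with probability at least $(\varepsilon_0/3)^K$. In that case both $C$ and $C'$ raise the energy by 1. As $C'$ is the weaker clause, every ground state of $G+C$ is one of $G+C'$, and so $B(G+C)\supset B(G+C')$.

A failure of (6) for $G+C$ with probability bounded below would therefore give such a failure for $G$ or for $G+C'$. This proves (6).

Next fix $S$ and an integer $0\le n\le|S|$. The *switch* has one inner variable $o$, the clauses $\bar o\vee v_i$ for $i\in S$, and $n$ copies of the unit clause $o$. With $o$ true the optimum is $E(F+v_S)$. With $o$ false it is $E(F)+n$.

Energies are integers, so one of the $|S|+1$ values of $n$ makes these equal. For that value the backbone is exactly $B(F)\cap B(F+v_S)$. Applying (6) to all $|S|+1$ switches gives

$$|B(F)\cap B(F+v_S)|\ge\big(m(F)-o_P(1)\big)N .$$

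This holds for each fixed $S$. It therefore holds for all $S\subset\{1,\dots,T\}$ at once if $T$ grows slowly enough. ∎

### C. States with additive costs

We let the probes fluctuate at a fixed inverse temperature $\beta\ge4$, while the variables remain at zero temperature. For an integer $P\le T$, a *state* is a set $s\subset\{1,\dots,P\}$. Define

$$G_s(F)=-\frac1\beta\log\sum_{\substack{S\subset\{1,\dots,T\}\\ S\cap\{1,\dots,P\}=s}}e^{-\beta E(F+v_S)},\qquad \mu_F(s)\propto e^{-\beta G_s(F)} .$$

The cost of a literal $x$ in state $s$ is

$$z_F(x|s)=G_s(F+x)-G_s(F)\in[0,1],$$

where $x$ also denotes the unit clause.

Since $0\le G_s(F+\gamma)-G_s(F)\le|\gamma|$, we have

$$e^{-\beta|\gamma|}\le\mu_{F+\gamma}(s)/\mu_F(s)\le e^{\beta|\gamma|}. \tag{7}$$

An $o_P(1)$ estimate for $s$ drawn from $\mu_F$ thus remains valid when $s$ is drawn from $\mu_{F+\gamma}$, for any fixed gadget $\gamma$.

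Draw $S$ with the weights in $G_s(F)$. Then $e^{-\beta z_F(x|s)}\le\mathbb P_S(x\notin B(F+v_S))+e^{-\beta}$. A literal of cost at most $3/4$ thus lies outside $B(F+v_S)$ with probability at least $e^{-\beta}$. Consequently (5) implies

$$\#\{x\in B(F):z_F(x|s)\le3/4\}\le2\eta e^\beta N\qquad\text{for every state }s. \tag{8}$$

We shall contradict (8).

**Lemma 10.** *One can choose $P=P(N)$ so that, for every fixed $n$ and legal gadget $\gamma$, with $s$ drawn from $\mu_F$ and new uniform literals $x_1,\dots,x_n$,*

$$G_s(F+\gamma+x_1+\dots+x_n)=G_s(F+\gamma)+\sum_{i=1}^nz_F(x_i|s)+o_P(1).$$

*Proof.* First let $\gamma$ be empty. Regard the $x_i$ as $n$ further probes. Let $b_1,\dots,b_{T+n}$ indicate which probes are present, under the weights $e^{-\beta E}$.

The conditional entropies $H_j=H(b_{j+1}\mid b_1,\dots,b_j,F,\text{probes})$ lie in $[0,\log2]$. They are nonincreasing, by exchangeability. Given $b_1,\dots,b_P$, the law of the last $n$ bits has mean relative entropy

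$$\sum_{i=0}^{n-1}(H_P-H_{P+i})$$

with respect to the product of its marginals. For some $P<T$ this is at most $n^2/T$.

That law is proportional to $e^{-\beta G_s(F+x_A)}$, for $A\subset\{1,\dots,n\}$, and its atoms are at least $(2e^\beta)^{-n}$. Pinsker's inequality therefore shows that $G_s(F+x_A)-G_s(F)$ is additive in $A$ up to $o_P(1)$. By (7) we may take $s$ from $\mu_F$. Letting $n$ grow slowly gives one sequence $P$ that works for all fixed $n$.

By Lemma 7, additivity also holds for $F+\gamma$, with costs $z_{F+\gamma}$. For every $A$, the difference $G_s(F+\gamma+x_A)-G_s(F+x_A)$ lies in $[0,|\gamma|]$. Hence

$$\sum_{i\le n}|z_{F+\gamma}(x_i|s)-z_F(x_i|s)|\le2|\gamma|+o_P(1).$$

The terms have the same law and $n$ is arbitrary, so each is $o_P(1)$. ∎

We use this to evaluate a tree $\gamma$ attached to $F''$, where $F''$ is $F$ with other legal gadgets attached. A *choice* assigns the inner variables of $\gamma$, and selects one leaf in each bottom clause not yet satisfied. For every $S$, the energy $E(F''+\gamma+v_S)$ is the minimum over choices of

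$$\#\{\text{violated clauses of $\gamma$ without leaves}\}+E(F''+\text{selected leaves}+v_S).$$

Let $n(\gamma)$ be the number of choices. Let $\mathrm{opt}(\gamma)$ be the optimum of Section II A with leaf costs $z_F(\cdot|s)$. Comparing a maximum with a sum, and applying Lemma 10, gives

$$-\beta^{-1}\log n(\gamma)-o_P(1)\le G_s(F''+\gamma)-G_s(F'')-\mathrm{opt}(\gamma)\le o_P(1). \tag{9}$$

The same holds when a unit clause is added at the root.

### D. The costs must vary from state to state

Put $\Delta=e_0-e_{RS}>0$, $\varepsilon=\varepsilon_0/10$ and $C_0=1+2\sum_kk(k-1)\alpha_k$. Choose constants in the following order.

1. Let $w=\Delta/(24C_0)$, and take $d$ from Lemma 6.
2. Call a tree *small* if it has at most $n_0$ clauses and variables in total. Choose $n_0$ so that each random tree of depth at most $d$ is small with probability at least $1-\varepsilon$.
3. Let $h=\min\{w,1/(10n_0)\}$. Take $\beta\ge\max\{4,1/w\}$ so large that $\log n(\gamma)\le\beta/10$ for all small trees.
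4. Let $C_\beta$ be the mean of $e^{\beta|\gamma|}\cdot\#\text{leaves}$ for a random star, plus $e^\beta\sum_kk(k-1)\alpha_k$. Put $\theta=\min\{1/4,\Delta/(8C_\beta)\}$.
5. Define $\eta$ by $d\,e^{\beta(n_0+1)}\eta=\varepsilon\theta^{n_0}/2$. Let $\pi=\liminf\mathbb P(\mathcal E_\eta(F))>0$ and $\delta=\varepsilon\theta^{n_0}\pi/(4d)$.

Let $\Gamma$ consist of a Poisson$(t)$ number of random trees of each depth $1,\dots,d$, each with a random root literal, and a Poisson$(t(k-1)\alpha_k)$ number of lone $k$-clauses for each $k$. Put $F'=F+\Gamma$. An event is *rare* if its probability tends to zero as $N\to\infty$ and then $t\to\infty$.

For a cost function $z$ on the literals, define

$$\Lambda(z)=\frac1t\Big(\sum_{\text{stars of }\Gamma}\text{value}\ -\sum_{\text{lone clauses of }\Gamma}\text{value}\Big),$$

where the stars are the trees drawn with depth 1. If $z$ is independent of $\Gamma$, then given $z$ this has variance $O(1/t)$ and mean $\Phi(g)\le e_{RS}$, with $g$ the tail of the cost of a uniform literal. The costs in a state of $F'$ behave differently.

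**Lemma 11.** *If $s$ is drawn from $\mu_{F'}$, then $\Lambda(z_F(\cdot|s))\ge e_0-\Delta/4$ outside a rare event.*

*Proof.* Draw $S$ with the weights in $G_s(F')$. Let $\sigma$ be a uniform ground state of $F'+v_S$. For a literal $x$ of a clause $C$ of $F'$, put

$$\zeta(x,C)=1\{\sigma\text{ makes }x\text{ true}\}\;z_{F'-C}(x|s).$$

For each clause $C$ and variable $i$ define

$$b(C)=1\{\sigma\text{ violates }C\}+\sum_{x\in C}\zeta(x,C),$$

$$b(i)=\sum_{C\ni i}\Big(1\{\sigma\text{ violates }C\}+\sum_{x\in C,\ x\text{ not on }i}\zeta(x,C)\Big).$$

The terms $\zeta$ cancel in $\sum_ib(i)-\sum_C(|C|-1)b(C)$. What remains is the number of clauses of $F'$ violated by $\sigma$. This is at least $E(F')$, and $E(F')\ge(e_0-o_P(1))N$ because one clause changes the energy by at most 1.

Let $\bar b$ be the average of $b$ over $S$ and $\sigma$. It depends only on $F'$, the probes and $s$. Also $\bar b(i)$ is at most $K$ times the degree of $i$. The sampling description and Chebyshev's inequality give, outside a rare event,

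$$\frac1t\Big(\sum_{\text{stars}}\bar b(\text{root})-\sum_{\text{lone clauses}}\bar b(C)\Big)\ge e_0-\Delta/8. \tag{10}$$

By Lemma 10, $z_{F'-C}(x|s)=z_F(x|s)+o_P(1)$ at the leaves of these gadgets. A lone clause either is violated or has a true literal, so $\bar b(C)\ge\text{value}-o_P(1)$.

Now let $\gamma$ be a star, and $F''=F'-\gamma$. Let $\omega$ be an assignment of its variables that violates $n_\omega$ of its clauses and makes the leaves $x_A$ true. If $\sigma$ agrees with $\omega$, then $E(F'+v_S)\ge n_\omega+E(F''+x_A+v_S)$. The probability $p_\omega$ of this event therefore satisfies

$$-\beta^{-1}\log p_\omega\ \ge\ n_\omega+G_s(F''+x_A)-G_s(F')\ \ge\ b(\text{root})-\text{value}-o_P(1).$$

The last step uses Lemma 10 and (9), with $b$ evaluated at $\omega$.

Average over $\omega$. Its entropy is at most $1+\#\text{leaves}$, so

$$\bar b(\text{root})\le\text{value}+(1+\#\text{leaves})/\beta+o_P(1).$$

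Outside a rare event, these corrections cost at most $2C_0/\beta<\Delta/8$ in (10). ∎

Let $Q$ be the average of $\mu_{F+\Gamma}$ over $\Gamma$, with $F$ and the probes held fixed. Let $\hat z(x|s)$ be $z_F(x|s)$ rounded down to a multiple of $h$. Take $L$ further uniform literals. The *label* $\ell$ of a state is the list of its rounded costs at these literals. Write $\mathcal F$ for the data consisting of $F$, the probes and these literals.

Apply the entropy argument of Lemma 10 to the rounded costs under $Q$. It gives $L\le L_0(n_0,h,\delta)$ with the following property.

(∗) For $n_0$ new uniform literals, the joint law of their rounded costs under $Q(\cdot\mid\ell)$ is, on average, within $\delta$ in total variation of the product of its marginals.

The number of labels is bounded independently of $t$ and $N$.

Let $z_\ell^-(x)$ be the least $a$ with $Q(\hat z(x|s)\le a\mid\ell)\ge\theta$. Let $z_\ell^+(x)$ be the greatest $a$ with $Q(\hat z(x|s)\ge a\mid\ell)\ge\theta$. Then $z^-_\ell\le z^+_\ell$, and $\hat z(x|s)$ leaves this interval with conditional probability at most $2\theta$.

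Call $\ell$ *narrow* if the mean of $z_\ell^+(x)-z_\ell^-(x)$ over all literals is less than $w$, and *wide* otherwise.

**Lemma 12.** *The event that a state drawn from $Q$ has a narrow label is rare.*

*Proof.* Generate the state by drawing $\Gamma$, and then $s$ from $\mu_{F'}$. Let $tY$ be the number of leaves of stars and lone clauses at which $\hat z(\cdot|s)$ lies outside $[z_\ell^-,z_\ell^+]$. Values are 1-Lipschitz in each cost, so, summing over the leaves of stars and lone clauses,

$$\Lambda(z_F(\cdot|s))\le\Lambda(z_\ell^-)+\frac1t\sum_{x}\big(h+z_\ell^+(x)-z_\ell^-(x)\big)+Y .$$

Condition on $\mathcal F$, and apply Chebyshev's inequality to each of the boundedly many labels. Outside a rare event, the first two terms on the right total at most $e_{RS}+\Delta/4$ for all narrow labels at once. By Lemma 11, a narrow label then forces $Y\ge\Delta/2$, outside a rare event.

On the other hand, Mecke's formula writes $\mathbb E[Y;\text{narrow}]$ as an integral over one extra gadget $\gamma$, with $s$ drawn from $\mu_{F+\Gamma+\gamma}$. By (7), the law of $s$ given $\mathcal F$ and $\gamma$ is at most $e^{\beta|\gamma|}Q$. Hence

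$$\mathbb E[Y;\text{narrow}]\le2\theta C_\beta\,\mathbb P(\text{narrow})\le\tfrac\Delta4\,\mathbb P(\text{narrow}).$$

The two bounds are compatible only if narrow labels are rare. ∎

### E. Releasing the backbone

Write $\mathcal E=\mathcal E_\eta(F')$. By Lemma 7, $\liminf\mathbb P(\mathcal E)=\pi$. Let $x_\gamma$ be the root literal of a tree $\gamma$, and put

$$U=\frac1t\sum_{\text{small trees }\gamma\in\Gamma}1\{x_\gamma\in B(F')\}\;Q\big(s:\ z_{F'}(x_\gamma|s)\le3/4\big).$$

We estimate $\mathbb E[U;\mathcal E]$ in two ways. In (11) and (12), $o(1)$ refers to $N\to\infty$ followed by $t\to\infty$.

*Upper bound.* Define $Q_\gamma$ in the same way as $Q$, with $F+\gamma$ in place of $F$ and a fresh copy of $\Gamma$. By (7), $Q\le e^{\beta n_0}Q_\gamma$ for small $\gamma$.

In the sampling description, $F+\gamma$ is $F'$ with the *other* marked gadgets deleted. Thus $Q_\gamma$ is determined by $F'$, the probes and the other marks. Given these, $x_\gamma$ is uniform among the $2N$ literals, by Mecke's formula. There are $dt$ trees on average, so (8) for $F'$ gives

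$$\mathbb E[U;\mathcal E]\le d\,e^{\beta(n_0+1)}\eta\,\mathbb P(\mathcal E)+o(1)=\tfrac12\varepsilon\theta^{n_0}\,\mathbb P(\mathcal E)+o(1). \tag{11}$$

*Lower bound.* For a wide label $\ell$, apply Lemma 6 to the intervals $[z_\ell^-(x),z_\ell^+(x)]$, and let $j(\ell)$ be the resulting depth. Call a tree of that depth *$\ell$-good* if it is small and the lower endpoint at its root is at most $1/2$.

Given $\mathcal F$, the number of trees of depth $j(\ell)$ that are not $\ell$-good is Poisson with mean at most $2\varepsilon t$. Outside a rare event it is at most $3\varepsilon t$, for all wide labels at once.

On $\mathcal E$, the set $B(F')$ contains a fraction at least $5\varepsilon$ of all literals. By the sampling description, on $\mathcal E$ and outside a rare event, at least $4\varepsilon t$ trees of each depth have their root literal in $B(F')$. So every wide label $\ell$ has at least $\varepsilon t$ trees that are $\ell$-good and rooted in $B(F')$.

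Consider such a tree. The lower endpoint at its root is attained with each leaf at a specified end of its interval. Under $Q(\cdot\mid\ell)$, all rounded leaf costs are at or beyond these ends with probability at least $\theta^{n_0}$, minus the total variation error in (∗).

On that event, monotonicity shows that recursion (3) with the unrounded costs gives at most $1/2+n_0h$ at the root. Apply (9) with and without the unit clause $x_\gamma$. This yields

$$z_{F'}(x_\gamma|s)\le\tfrac12+\tfrac1{10}+\tfrac1{10}+o_P(1).$$

The error term is valid under $Q$, by (7).

By (∗), the total variation errors, summed over the small trees and averaged over labels, have mean at most $dt\delta$. Together with Lemma 12, this gives

$$\mathbb E[U;\mathcal E]\ge\varepsilon\theta^{n_0}\,\mathbb P(\mathcal E)-d\delta-o(1). \tag{12}$$

Since $d\delta=\varepsilon\theta^{n_0}\pi/4$, the bounds (11) and (12) are incompatible. This proves the first limit in (1) for the Poisson ensemble.

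### F. Large backbones and fixed numbers of clauses

It suffices to treat $J=J_N=o(\sqrt N)$. Given $F_J$, its last $J$ clauses are a uniform sample of its clauses. A fixed ground state of $F_J$ violates a fraction at least $e_0/\alpha-o_P(1)$ of this sample. Hence

$$E(F_J)-E(F_0)\ge J\big(e_0/\alpha-o_P(1)\big).$$

A new clause raises the energy of $F_j$ only if all its literals lie in $B(F_j)$. This has conditional probability at most $\xi(f(F_j)/2)/\alpha$. The martingale law of large numbers now gives

$$\frac1J\sum_{j<J}\xi\big(f(F_j)/2\big)\ge e_0-o_P(1),$$

and the second limit in (1) follows.

Since (1) holds for every $J_N\to\infty$, some fixed $J$ makes both its probabilities at least $1/2$ for all large $N$. Each of $F_0,\dots,F_J$ has the law of $F$ up to $o(1)$. A union bound gives Corollary 2 for the Poisson ensemble.

To pass to the fixed ensemble, let $F^\circ$ be $F$ without its isolated clauses, meaning those that share no variable with another clause. Then $f(F)=f(F^\circ)$. With high probability, the $J$ added clauses meet no isolated clause or isolated variable twice. An added clause with a variable outside $F^\circ$ can then be satisfied at no cost. So, up to $o(1)$, the process $(f(F_j))_{j\le J}$ is determined by $F^\circ$ and the added clauses. It remains to show that the two laws of $F^\circ$ are mutually contiguous.

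Let $p(F^\circ,\mathbf n)$ be the Poisson probability of obtaining $F^\circ$ together with $n_k$ isolated $k$-clauses, for each $k$. If $n_*$ variables are isolated, then

$$\frac{p(F^\circ,\mathbf n+\mathbf e_k)}{p(F^\circ,\mathbf n)}=\frac{\alpha_kN}{n_k+1}\binom{n_*}k\Big/\binom Nk .$$

Call $(F^\circ,\mathbf n)$ *central* if the clause numbers, the $n_k$ and $n_*$ are within $A\sqrt N$ of $\alpha_kN$, $\alpha_kNe^{-k\xi'(1)}$ and $Ne^{-\xi'(1)}$ respectively. By Chebyshev's inequality, this has probability $1-O(A^{-2})$ in both ensembles.

Within distance $O_A(\sqrt N)$ of a central point, the displayed ratio is $1+O_A(N^{-1/2})$. Hence $p(F^\circ,\cdot)$ varies there by a bounded factor. This range contains the point $\mathbf n^0$ that gives exactly the fixed clause numbers.

If the model has $l$ clause lengths, the fixed ensemble gives $F^\circ$ a probability of order $N^{l/2}p(F^\circ,\mathbf n^0)$. So does the sum of $p(F^\circ,\mathbf n)$ over that range. Thus the central part of each law is at most a constant, depending on $A$, times the other law. Letting $A\to\infty$ gives mutual contiguity, and completes the proofs of Theorem 1 and Corollary 2. ∎

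### G. Comments

The theorem is consistent with the backbone curves measured in [1], which are averages over samples. By Corollary 2 the average is indeed positive when $e_0>0$, but individual samples do not concentrate around it. Our statements concern variables that are exactly frozen. They do not address the weight of the magnetization distribution close to $\pm1$.

The argument gives no bound on the waiting time for a melting, or on how the probability in Corollary 2 depends on $\varepsilon$. It also relies on all clauses having equal weight, since the switch of Lemma 9 needs an exact tie.

For heuristics that identify a backbone and then hold it fixed, the result is a limit on reuse. When the energy is extensive, with high probability only $o(N)$ variables remain frozen throughout a diverging number of random clause additions.
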